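\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\curl}{\operatorname{curl}}

\begin{document}

\begin{center}
{\Large\textbf{Density of smooth steady $\alpha$-Euler flows in planar domains\\[1mm] and optimal control of second grade fluids at small viscosity}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{6mm}
\begin{abstract}
\noindent We fix $\alpha>0$ and a smooth, bounded, simply connected planar domain other than a disc, with a Navier-slip or a Dirichlet boundary condition. We prove that the $C^\infty$ steady solutions of the unforced $\alpha$-Euler equations are dense, for the strong $L^2$ topology, among all divergence-free fields tangent to the boundary. We then consider velocity tracking for a steady second grade fluid, with a set of admissible controls containing a ball centred at the origin. Whatever the target, the optimal states converge to its Helmholtz projection as the viscosity $\nu$ tends to zero, and the cost of the control vanishes. If the control is penalized and $\alpha=O(\nu)$, this can only happen when that projection is a weak steady Euler flow. For all other targets, the Newtonian and inviscid limits of the penalized problem do not commute.
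\end{abstract}

\section{Introduction}

The steady plane motion of an incompressible second grade fluid, with material constants obeying the thermodynamic restrictions of \cite{DF74}, is described by
\begin{equation}\label{state}
-\nu\Delta y+\curl(y-\alpha\Delta y)\times y+\nabla\mathsf p=u,\qquad \operatorname{div}y=0\qquad\mbox{in }\Omega\subset\R^2 .
\end{equation}
Here $y$ is the velocity, $\mathsf p$ a modified pressure, $u$ the body force, $\nu$ the viscosity and $\alpha\geq0$ the viscoelastic parameter. For a scalar $\omega$, the product $\omega\times y$ means $\omega(-y_2,y_1)$. On the boundary $\Gamma$ we impose one of the conditions
$$\begin{array}{lll}
\mbox{(N)}&\mbox{Navier-slip:}&\quad y\cdot n=0,\qquad (n\cdot Dy)\cdot\tau=0,\vspace{1mm}\\
\mbox{(D)}&\mbox{Dirichlet:}&\quad y=0,
\end{array}$$
where $n$ is the outer unit normal, $\tau=(-n_2,n_1)$ and $Dy$ is the symmetric gradient. For $\alpha=0$ we recover the Navier-Stokes equations. For $\nu=0$ and $u=0$ we obtain the steady $\alpha$-Euler equations (cf. \cite{HMR98})
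\begin{equation}\label{euler}
\curl(y-\alpha\Delta y)\times y+\nabla\mathsf p=0,\qquad \operatorname{div}y=0\qquad\mbox{in }\Omega .
\end{equation}
The existence theory for second grade fluids goes back to \cite{CO84} in case (D) and to \cite{BR03} in case (N).\vspace{1mm}

Arada and Cipriano \cite{AC15} studied, in case (N), the tracking problem
$$(P_{\alpha,\nu})\quad\left\{\begin{array}{ll}
\mbox{minimize}& J(u,y)=\tfrac12\|y-y_d\|_2^2+\tfrac\lambda2\|u\|_2^2\vspace{1mm}\\
\mbox{subject to}&(u,y)\in U_{ad}\times H^3(\Omega)\mbox{ satisfies (\ref{state}) and the boundary condition.}
\end{array}\right.$$
The data are a target $y_d\in L^2(\Omega)$, a weight $\lambda\ge0$ and a subset $U_{ad}$ of $H(\curl)=\{u\in L^2\mid\curl u\in L^2\}$. When $\alpha=0$, the states are the weak solutions in $H^1(\Omega)$. For a bounded closed convex $U_{ad}$, they proved that optimal pairs exist. They derived optimality conditions when $\|u\|_2+\alpha\|\curl u\|_2$ is small compared with $\nu^2$, and studied the limit $\alpha\to0$ at fixed $\nu$. Case (D) is considered in \cite{A15}.

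Under this smallness condition the state is of order $\nu$, so a fluid of small viscosity stays close to rest. This leaves open the question from which the problem arises: how well can a given target be matched, and at what price? For a Newtonian fluid, the force has to balance the convective term of the target, and this price persists as $\nu\to0$. We show that for every $\alpha>0$ it disappears.\vspace{1mm}

The reason is a property of (\ref{euler}), which is our main result. In a smooth, bounded, simply connected domain that is not a disc, \emph{every square integrable divergence-free field tangent to the boundary is a strong $L^2$ limit of smooth solutions of} (\ref{euler}). Thus the equation imposes no constraint that is visible in the norm of the kinetic energy, although it is a single scalar equation for the stream function.\vspace{1mm}

Let us compare with earlier work. The explicit steady solutions of (\ref{euler}) include radial and parallel flows (cf. \cite{LNTZ15}), and rotating patches are constructed in \cite{R22}. Beekie and Novack \cite{BN21} proved a flexibility result for the $\alpha$-Euler equations by convex integration. Their solutions are time-dependent and weak. For the steady Euler equations, Choffrut and Sz\'ekelyhidi \cite{CS14} proved an $h$-principle for bounded weak solutions, with approximation in a weak topology. The results of \cite{CS12}, \cite{CDG21} and \cite{EH26} on the flexibility of \emph{smooth} steady plane Euler flows concern neighbourhoods of a given steady flow. Approximate controllability of second grade fluids by time-dependent forces is proved in \cite{NR19}. We know of no earlier density theorem for smooth steady $\alpha$-Euler flows. The statement that we prove is false for the Euler equations, whose weak formulation is stable under strong $L^2$ convergence.\vspace{1mm}

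The proof does not use convex integration. We first approximate the target by the flow of finitely many point masses of $\curl(y-\alpha\Delta y)$. These are the vortex blobs of \cite{OS01}, and we call them \emph{loads}. They are not in equilibrium. To hold them in place we thread through them a closed chain, of small width $\ell$, made of multipole vortices like those of \cite{HJ15}. Because the elliptic operator has order four, such a chain can transmit prescribed forces and bending moments while its kinetic energy tends to zero with $\ell$. This rests on an approximation lemma of Runge type for an explicit periodic row of vortices (Lemma \ref{runge}). Finally, each point is replaced by a smooth core. The chain needs dipoles of both signs, so we construct a radial vortex whose dipole response to a uniform stream can be tuned through zero (Lemma \ref{profile}). The reduction of a gluing problem to a finite system of balance conditions is a classical scheme; see \cite{SV10} for Euler vortices and \cite{T02} for minimal surfaces.\vspace{1mm}

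Section 2 contains the statements and Section 3 the preliminary material. The chain is built in Section 4 and the cores in Section 5. The main results are proved in Section 6, and the radial vortex is constructed in the appendix.

\section{Statement of the main results}

Throughout, $\Omega\subset\R^2$ is bounded and simply connected, has a $C^\infty$ boundary and, as in \cite{AC15}, is not a disc. One of the conditions (N), (D) is fixed. We set
$$H=\left\{v\in L^2(\Omega)\mid\operatorname{div}v=0\mbox{ in }\Omega,\ v\cdot n=0\mbox{ on }\Gamma\right\}$$
and denote by $\mathbb P$ the orthogonal projection onto $H$.

\begin{theorem}\label{main1}
Let $\alpha>0$. For every $y_*\in H$ and every $\varepsilon>0$, there exists a solution $(y,\mathsf p)\in C^\infty(\bar\Omega)$ of $(\ref{euler})$ that satisfies the boundary condition and $\|y-y_*\|_2<\varepsilon$.
\end{theorem}

We turn to the control problem. Every admissible pair satisfies
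\begin{equation}\label{split}
J(u,y)=J_*+\tfrac12\|y-\mathbb Py_d\|_2^2+\tfrac\lambda2\|u\|_2^2,\qquad J_*=\tfrac12\|y_d-\mathbb Py_d\|_2^2 ,
\end{equation}
so $J_*$ is a trivial lower bound for the cost. We use the assumption
\begin{equation}\label{absorb}
\mbox{for every }u\in C^\infty(\bar\Omega),\quad tu\in U_{ad}\mbox{ for all sufficiently small }t>0 .
\end{equation}
It holds if $U_{ad}$ contains a ball centred at $0$, however small, of $H(\curl)$ or of some $H^k(\Omega)$.

\begin{theorem}\label{main2}
Let $\alpha>0$, $\lambda\geq0$, $y_d\in L^2(\Omega)$, and assume $(\ref{absorb})$. Then
$$\lim_{\nu\to0^+}\inf(P_{\alpha,\nu})=J_* .$$
If $(\bar u_\nu,\bar y_\nu)$ solves $(P_{\alpha,\nu})$, then $\bar y_\nu\to\mathbb Py_d$ strongly in $L^2(\Omega)$ and $\lambda\|\bar u_\nu\|_2^2\to0$.
\end{theorem}

The situation is different when the elasticity is dominated by the viscosity. We call $y\in H$ a weak steady Euler flow if $\int_\Omega y\otimes y:\nabla\phi\,dx=0$ for every divergence-free $\phi\in C_c^\infty(\Omega)$.

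\begin{proposition}\label{main3}
Let $\lambda>0$, $\nu_k\to0^+$ and $0\leq\alpha_k\leq C\nu_k$. If $\inf(P_{\alpha_k,\nu_k})\to J_*$, then $\mathbb Py_d$ is a weak steady Euler flow.
\end{proposition}

\begin{corollary}\label{main4}
Let $\lambda>0$, assume $(\ref{absorb})$, and suppose that $\mathbb Py_d$ is not a weak steady Euler flow. Then
$$\lim_{\alpha\to0^+}\,\lim_{\nu\to0^+}\,\inf(P_{\alpha,\nu})=J_*<\liminf_{\nu\to0^+}\,\liminf_{\alpha\to0^+}\,\inf(P_{\alpha,\nu}).$$
\end{corollary}

\begin{remark}\rm
Weak steady Euler flows are the common zeros of a nontrivial family of continuous quadratic forms on $H$. Hence Corollary \ref{main4} applies to an open dense set of targets. Theorem \ref{main1} also has a meaning at fixed viscosity. If $y$ solves (\ref{euler}), then $ty$ solves (\ref{state}) with $u=-t\nu\Delta y$ for every $t$. So any pattern in $H$ can be maintained, to any prescribed relative accuracy and at all amplitudes, by a force that is linear in the amplitude.
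\end{remark}

\section{Notation, assumptions and preliminary results}

\subsection{Functional setting}

Until the end of the proof of Theorem \ref{main1}, $\alpha>0$ is fixed. We identify $\R^2$ with $\mathbb C$ when convenient. The elements of $H$ are the fields $y=\nabla^\perp\psi=(-\partial_2\psi,\partial_1\psi)$ with $\psi\in H_0^1(\Omega)$. Set
$$L=\Delta^2-\alpha^{-1}\Delta .$$
Then $\curl(y-\alpha\Delta y)\times y=\alpha L\psi\,\nabla\psi$. Since $\Omega$ is simply connected, (\ref{euler}) is equivalent, for smooth $\psi$, to
\begin{equation}\label{stream}
\nabla^\perp\psi\cdot\nabla L\psi=0 .
\end{equation}
If $\kappa$ is the curvature of $\Gamma$, the boundary conditions become (see \cite{CMR98} for the first)
$$\mbox{(N)}\quad\psi=0,\ \ \Delta\psi=2\kappa\,\partial_n\psi,\qquad\qquad\mbox{(D)}\quad\psi=\partial_n\psi=0 .$$
In both cases $(L\psi,\psi)=2\|Dy\|_2^2+\alpha^{-1}\|y\|_2^2$, which is coercive by Korn's inequality. By elliptic theory (see \cite[Chapter 2]{GGS10}), $L$ has an inverse $\mathcal G$, bounded from $W^{k,r}(\Omega)$ to $W^{k+4,r}(\Omega)$ for $k\geq0$ and $1<r<\infty$. For a distribution $m$ with compact support in $\Omega$ we have
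$$\mathcal Gm=G*m+\mathcal Rm,\qquad G(x)=-\tfrac{\alpha}{2\pi}\left(K_0(|x|/\sqrt\alpha)+\log|x|\right),$$
where $K_0$ is the modified Bessel function and the kernel of $\mathcal R$ is smooth on $\bar\Omega\times\Omega$. The series for $K_0$ gives $G=G_0+G_1+c_0+c_1|x|^2$, where, on bounded sets,
\begin{equation}\label{G1}
G_0(x)=\tfrac1{8\pi}|x|^2\log|x|,\qquad|\nabla^kG_1(x)|\leq C_k|x|^{4-k}\left(1+\big|\log|x|\big|\right).
\end{equation}
In particular $G$ is $C^1$, and $\Delta G_0=\frac1{2\pi}(1+\log|x|)$. For $\ell>0$ we put
$$G_{(\ell)}(x)=\tfrac1{8\pi}|x|^2\log(|x|/\ell)+G_1(x).$$
The difference $G-G_{(\ell)}$ is a radial quadratic polynomial with coefficients $O(1+|\log\ell|)$.

\subsection{Auxiliary results}

Let $\mathcal K$ be the three-dimensional space of rigid fields $\xi(x)=\xi_0+\xi_1(-x_2,x_1)$, with a fixed Euclidean norm. Let $\mathbb B$ be the closed unit ball of its dual $\mathcal K^*$. For a radial kernel $E$, smooth outside the origin, we have $(\xi(x)-\xi(x'))\cdot\nabla E(x-x')=0$. This gives the law of action and reaction
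\begin{equation}\label{action}
\langle m,\xi\cdot\nabla E*m'\rangle+\langle m',\xi\cdot\nabla E*m\rangle=0\qquad\mbox{for all }\xi\in\mathcal K,
\end{equation}
for distributions $m,m'$ with disjoint compact supports. The supports need not be disjoint if $E$ is smooth, or if $E$ is $C^1$ and $m,m'$ are measures. The total force and torque on $m$ therefore come from the wall. They are represented by
$$\mathcal W(m)\in\mathcal K^*,\qquad\mathcal W(m)(\xi)=\langle m,\xi\cdot\nabla\mathcal Rm\rangle .$$
The next lemma provides the loads, with three parameters that will serve to cancel $\mathcal W$. It is the only place where the disc is excluded.

\begin{lemma}\label{loads}
Let $\psi_*\in C_c^\infty(\Omega)$ and $\varepsilon>0$. There exist $c_*>0$, finitely many distinct points $\bar x_i\in\Omega$ and continuous functions $\bar B_i:\mathbb B\to\R$ such that $\bar m_a=\sum_i\bar B_i(a)\delta_{\bar x_i}$ satisfies
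$$\|\nabla(\mathcal G\bar m_a-\psi_*)\|_2\leq\varepsilon,\qquad|\mathcal W(\bar m_a)-c_*a|\leq\tfrac12c_*\qquad\mbox{for all }a\in\mathbb B .$$
\end{lemma}
{\bf Proof.} If $\psi$ is smooth and vanishes on $\Gamma$, integration by parts gives
\begin{equation}\label{rellich}
\int_\Omega L\psi\ \xi\cdot\nabla\psi=\int_\Gamma\left(\partial_n\Delta\psi\,\partial_n\psi+\tfrac12(\Delta\psi)^2-\tfrac1{2\alpha}(\partial_n\psi)^2\right)\xi\cdot n-\int_\Gamma\Delta\psi\,\partial_n(\xi\cdot\nabla\psi).
\end{equation}
No nonzero rigid field is tangent to $\Gamma$. Hence there is a linear map $a\mapsto\gamma_a\in C^\infty(\Gamma)$ with $\int_\Gamma\gamma_a\,\xi\cdot n=a(\xi)$ for all $\xi\in\mathcal K$.

We choose $\chi_a\in C^\infty(\bar\Omega)$, continuous in $a\in\mathbb B$ and satisfying the boundary condition, for which (\ref{rellich}) equals $a(\xi)$. In case (N), prescribe $\chi_a=0$, $\partial_n\chi_a=1$ and $\Delta\chi_a=2\kappa$ on $\Gamma$. Then (\ref{rellich}) equals $\int_\Gamma\partial_n\Delta\chi_a\,\xi\cdot n+a_0(\xi)$ with a fixed $a_0$, and we take $\partial_n\Delta\chi_a=\gamma_{a-a_0}$. In case (D), (\ref{rellich}) equals $-\frac12\int_\Gamma(\Delta\chi_a)^2\xi\cdot n$. Since $\int_\Gamma\xi\cdot n=0$, we take $\Delta\chi_a=(C-2\gamma_a)^{1/2}$ on $\Gamma$ with $C$ large.

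Let $q_a=L(\psi_*+\sqrt{c_*}\chi_a)$, with $c_*$ so small that $\sqrt{c_*}\|\nabla\chi_a\|_2\leq\varepsilon/2$. Then $\int_\Omega q_a\,\xi\cdot\nabla\mathcal Gq_a=c_*a(\xi)$. This integral and $\mathcal Gq_a\in H^1(\Omega)$ are continuous with respect to $q_a\in L^2(\Omega)$. We may therefore multiply $q_a$ by a cutoff function, with an arbitrarily small error. By (\ref{action}), the integral then becomes $\mathcal W(q_a)(\xi)$. It remains to replace $q_a$ by a fine Riemann sum with nodes independent of $a$. The kernels involved are continuous, and all errors are uniform in $a$.$\hfill\Box$

\section{Equilibria of multipole vortices}

\begin{definition}
A configuration is a finite family $(x_j,A_j,B_j,\mu_j,v_j)\in\Omega\times\R^3\times\R^2$ with distinct points $x_j$. We set $P_j=\mu_jv_j$ and, for a given $\ell>0$,
$$\langle m_j,\varphi\rangle=B_j\varphi(x_j)+P_j\cdot\nabla\varphi(x_j)+A_j\Delta\varphi(x_j),\qquad m=\sum_jm_j,\qquad\psi=\mathcal Gm,$$
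$$\psi_j=\psi-G_{(\ell)}*m_j,\qquad F_j=\langle m_j,\nabla\psi_j\rangle,\qquad V_j=\nabla\psi_j(x_j).$$
\end{definition}

The function $\psi_j$ is smooth near $x_j$, and we call $F_j$ the force on the $j$-th vortex. An equilibrium is a configuration with $F_j=0$ and $v_j=V_j$ for all $j$. The second condition makes the torque on each vortex vanish. Indeed, $\nabla\xi$ is skew-symmetric for $\xi\in\mathcal K$ and $P_j$ is parallel to $v_j$, so
\begin{equation}\label{torque}
\langle m_j,\xi\cdot\nabla\psi_j\rangle=\xi(x_j)\cdot F_j-(P_j\cdot\nabla\xi)\cdot(v_j-V_j).
\end{equation}
We need to solve the equilibrium equations in a way that tolerates small errors. From now on
$$K=\ell^{-1/4},\qquad\beta=\ell^{1/8},$$
so that $K^2\ell\to0$, $\beta K\to\infty$ and $\ell^{1/2}=o(\beta)$ as $\ell\to0$.

\begin{proposition}\label{chain}
Let $\bar m_a$ be given by Lemma $\ref{loads}$. There exist $c,C>0$ and a sequence $\ell\to0$ with the following property. For each $\ell$ there is a family of configurations, depending continuously on a parameter $\mathfrak p$ in a finite-dimensional compact convex set $\mathcal P$, such that:\vspace{1mm}

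\noindent$i)$ There are at most $C/\ell$ points. They lie in a fixed compact subset of $\Omega$, at mutual distances at least $4c\ell$, and
$$\ell\leq|A_j|\leq CK\ell,\qquad|B_j|\leq CK/\ell,\qquad|\mu_j|\leq C\beta,\qquad|v_j|\leq CK .$$
$ii)$ We have $|\nabla\psi_j|\leq CK$ in $O_j=\{|x-x_j|<c\ell\}$. Moreover, for some $a=a(\mathfrak p)\in\mathbb B$, the norm of $\nabla(\psi-\mathcal G\bar m_a)$ in $L^2(\Omega\setminus\bigcup_jO_j)$ tends to zero with $\ell$, uniformly in $\mathfrak p$.\vspace{1mm}

\noindent$iii)$ Let $\mathcal E$ be the set of families $r=(r_j,r_j')_j$ of vectors of $\R^2$ with $|r_j|,|r_j'|\leq\ell^2$. There is a continuous map $\mathcal T:\mathcal P\times\mathcal E\to\mathcal P$ such that
$$\mathcal T(\mathfrak p,r)=\mathfrak p\quad\Longrightarrow\quad F_j=r_j\ \mbox{ and }\ v_j-V_j=r_j'\ \mbox{ for all }j .$$
\end{proposition}

The rest of this section is devoted to its proof.

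\subsection{A periodic row of vortices}

At the scale $\ell$, the chain looks straight and the kernel is $G_0$. We begin with this model. Let $h>0$ satisfy $\sinh^2h=\frac12$, and set
$$Z_0=\{\pm ih,\ \pi\pm ih\},\qquad Z_k=Z_0+2\pi k,\qquad Z=\bigcup_{k\in\mathbb Z}Z_k .$$
For $z=k\pi\pm ih$ let $A_z=(-1)^k\pi/\cosh h$. The sources $A_z\Delta\delta_z$ are ordinary point vortices. They exert no force on one another, because $\Delta^2G_0=0$ outside the origin. The gradient of their stream function is $Y=\bar f$, where, by the partial fraction expansion of $1/\sin$,
$$f(\zeta)=\sum_{k\in\mathbb Z}\ \sum_{z\in Z_k}\frac{A_z}{2\pi(\zeta-z)}=\frac{\sin\zeta}{\sin^2\zeta+\frac12}.$$
At a point $z\in Z$, we define $Y(z)$ by omitting the singular term.

We now look for additional sources on which the row exerts no force. Let
$$\mathcal U=\left\{|\re\zeta|<\tfrac\pi2,\ |\im\zeta|<2\right\},\qquad\Sigma_0=\left\{\zeta\in\mathcal U\setminus\{0\}\mid\im(1/f)'(\zeta)=0\right\}.$$
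Let $\Sigma$ be obtained from $\Sigma_0$ by removing $\pm ih$ and the finitely many zeros of $(1/f)''$. The zero set of a harmonic function has no isolated point. Thus $\Sigma$ is dense in $\Sigma_0$, even after the removal of any finite set. For $\zeta\in\Sigma$ define a real distribution $p_\zeta$ by
$$\langle p_\zeta,\varphi\rangle=|f(\zeta)|^2(1/f)'(\zeta)\,\varphi(\zeta)+Y(\zeta)\cdot\nabla\varphi(\zeta).$$
If $\Theta$ is holomorphic near $\zeta$, then $Y\cdot\nabla\re\Theta=\re(\bar f\Theta')$, and so
\begin{equation}\label{probe}
\langle p_\zeta,\re\Theta\rangle=|f(\zeta)|^2\re(\Theta/f)'(\zeta).
\end{equation}
Taking $\Theta=f$ and $\Theta=if$ gives $\langle p_\zeta,Y\rangle=0$.

\begin{lemma}\label{rigid}
Let $\Theta$ be meromorphic in an open disc containing $\bar{\mathcal U}$, with at most simple poles, all in $Z$. If $\langle p_\zeta,\re\Theta\rangle=0$ for all but finitely many $\zeta\in\Sigma$, then $\Theta=ic+\xi f$ with $c\in\R$ and $\xi\in\mathcal K$, that is, $\xi(\zeta)=\xi_0+i\xi_1\zeta$ with $\xi_1\in\R$.
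\end{lemma}
{\bf Proof.} Since $1/f=\sin\zeta+1/(2\sin\zeta)$, we have
$$(1/f)'=\cos\zeta+\tfrac14\left(\tfrac1{\cos\zeta-1}+\tfrac1{\cos\zeta+1}\right),\qquad\im(1/f)'=(1-\vartheta)\im\cos\zeta,$$
with $\vartheta=\frac14(|\cos\zeta-1|^{-2}+|\cos\zeta+1|^{-2})$. On $\partial\mathcal U$ we have $|\cos\zeta\pm1|\geq1$, hence $\vartheta\leq\frac12$. So $\mathcal U'=\{\zeta\in\mathcal U\mid\vartheta>1\}$ is an open neighbourhood of $0$, with closure in $\mathcal U$ and boundary in $\Sigma_0$. The nonzero real points of $\mathcal U$ also belong to $\Sigma_0$.

The function $\Theta/f$ is holomorphic in $\mathcal U\setminus\{0\}$. By (\ref{probe}) and density, $\re(\Theta/f)'=0$ on $\Sigma_0$. Near the origin, $(\Theta/f)'=-\Theta(0)/(2\zeta^2)+O(1)$. Letting $\zeta\to0$ along the real axis, we find $\Theta(0)=ic$ with $c$ real. Then $((\Theta-ic)/f)'$ is holomorphic in $\mathcal U$, and its real part vanishes on $\partial\mathcal U'$. By the maximum principle it is an imaginary constant near $0$. Analytic continuation gives the result.$\hfill\Box$\vspace{2mm}

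Let $p$ be a distribution with finite support in $\mathcal U\setminus Z$. The force that it exerts on the vortex at $z\in Z$ is
$$F_z(p)=\langle A_z\Delta\delta_z,\nabla G_0*p\rangle=A_z\nabla w_p(z),\qquad w_p=\tfrac1{2\pi}\log|\cdot|*p .$$
We call $p$ \emph{neutral} if it annihilates the five-dimensional space of harmonic polynomials of degree at most two. In that case $w_p(z)=O(|z|^{-3})$ and $F_z(p)=O(|z|^{-4})$. For a family of vectors $F=(F_z)_{z\in Z}$ we set
$$\|F\|=\sum_{z\in Z}(1+|z|)^2|F_z| .$$
A finitely supported family is \emph{balanced} if $\sum_z\xi(z)\cdot F_z=0$ for all $\xi\in\mathcal K$.

\begin{lemma}\label{runge}
Let $S\subset\Sigma$ be finite, and let $\mathcal S$ be the real span of $\{p_\zeta\mid\zeta\in\Sigma\setminus S\}$.\vspace{1mm}

\noindent$i)$ Every linear form on the harmonic polynomials of degree at most two is the restriction of an element of $\mathcal S$.\vspace{1mm}

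\noindent$ii)$ Let $F$ be balanced, let $p'$ be a combination of the $p_\zeta$, $\zeta\in S$, and let $\varepsilon>0$. There exists a neutral $p\in p'+\mathcal S$ with $\|F(p)-F\|\leq\varepsilon$.
\end{lemma}
{\bf Proof.} Suppose that $\Theta$ is a polynomial and that $\mathcal S$ annihilates $\re\Theta$. By Lemma \ref{rigid}, $\Theta=ic+\xi f$. The field $\xi$ must vanish at the poles $\pm ih$, so $\xi=0$ and $\re\Theta=0$. This proves $i)$.

Let $\mathcal D$ be an open disc centred at $0$ that contains $\bar{\mathcal U}$ and the support of $F$, with $Z\cap\partial\mathcal D=\emptyset$. Put
$$\mathcal Ap=\left((F_z(p))_{z\in Z\cap\mathcal D},\ w_p|_{\partial\mathcal D}\right)\in(\R^2)^{Z\cap\mathcal D}\times C(\partial\mathcal D).$$
A continuous linear form on this space is given by vectors $\xi_z$ and a measure $\varpi$ on $\partial\mathcal D$. Its value at $\mathcal Ap$ is $\langle p,\re\Theta\rangle$, where
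$$\Theta(\zeta)=\Theta_0(\zeta)-\sum_{z\in Z\cap\mathcal D}\frac{A_z\xi_z}{2\pi(\zeta-z)}$$
and $\Theta_0$ is holomorphic in $\mathcal D$ with real part $\frac1{2\pi}\log|\cdot|*\varpi$. If the form vanishes on $\mathcal A\mathcal S$, then $\Theta=ic+\xi f$. Comparing residues gives $\xi_z=-\xi(z)$, so the form vanishes at $(F,0)$. By (\ref{probe}), it also vanishes at $\mathcal Ap'$. By the Hahn-Banach theorem, there are $p_k\in p'+\mathcal S$ with $\mathcal Ap_k\to(F,0)$.

The radius of $\mathcal D$ exceeds $1$, so every harmonic polynomial is, in $\mathcal D$, the logarithmic potential of a measure on $\partial\mathcal D$. The five harmonic moments of $p_k$ therefore tend to zero. By $i)$, we can make $p_k$ neutral by adding a combination of five fixed elements of $\mathcal S$, with coefficients tending to zero. Then $w_{p_k}$ is harmonic outside $\mathcal D$ and is $O(|z|^{-3})$. Its Fourier expansion gives
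$$|\nabla w_{p_k}(z)|\leq C\|w_{p_k}\|_{C(\partial\mathcal D)}|z|^{-4}\qquad\mbox{for }z\in Z\setminus\mathcal D .$$
Hence $\|F(p_k)-F\|\to0$.$\hfill\Box$\vspace{2mm}

We next choose the forces that each period will produce. Let $\Pi$ be the orthogonal projection of $(\R^2)^{Z_0}$ onto the subspace of balanced families, which we identify with $\R^5$. It acts on $(\R^2)^{Z_k}$ by translation. A family $F$ on $Z_k$ is determined by $\Pi F$ and by its resultant $\xi\mapsto\sum_z\xi(z)\cdot F_z$, and these two data are arbitrary. Consequently, for $\theta=(\theta',\theta'')\in\R^5\times\mathcal K^*\simeq\R^8$, there is a unique balanced family $F[\theta]$, supported in $Z_0\cup Z_1$, such that
$$\Pi F[\theta]|_{Z_0}=\theta',\qquad\Pi F[\theta]|_{Z_1}=0,\qquad\sum_{z\in Z_1}\xi(z)\cdot F_z[\theta]=\theta''(\xi).$$
For a sequence $(F^k)_{k\in\mathbb Z}$ of families, define $\mathcal J=(\mathcal J',\mathcal J'')\in\R^5\times\mathcal K^*$ by
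$$\mathcal J'=\sum_{d\in\mathbb Z}\Pi F^{-d}|_{Z_d},\qquad
\mathcal J''(\xi)=\sum_{k\leq0<k'}\Big(\sum_{z\in Z_{k'-k}}\xi(z+2\pi k)\cdot F_z^k-\sum_{z\in Z_{k-k'}}\xi(z+2\pi k')\cdot F_z^{k'}\Big).$$
Here $F^k$ stands for the forces produced from the $k$-th period, and $\mathcal J''$ is the resultant transmitted from the periods $k\leq0$ to the periods $k'>0$. There are $d$ pairs with $k'-k=d$, and $|\xi|=O(d)$ at the corresponding points. Hence, with an absolute constant $C_0$,
\begin{equation}\label{J}
|\mathcal J((F^k)_k)|\leq C_0\sup_k\|F^k\|,\qquad\mathcal J((F[\theta_k])_k)=\theta_0 .
\end{equation}

\begin{lemma}\label{cell}
There exist $I\in\mathbb N$, $\varepsilon_1>0$ and continuous functions $(\zeta_\iota,B_\iota,\mu_\iota)\in\mathbb C\times\R^2$, $1\leq\iota\leq I$, of the variables
$$\theta\in\R^8,\quad|\theta|\leq1,\qquad(\phi_\iota,\omega_\iota)_{1\leq\iota\leq I}\in(\R^2\times\R^2)^I,\quad|\phi_\iota|,|\omega_\iota|\leq\varepsilon_1,$$
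with the following properties. The points $\zeta_\iota$ stay in disjoint compact subsets of $\mathcal U\setminus Z$. If
$$\langle p_\iota,\varphi\rangle=B_\iota\varphi(\zeta_\iota)+\mu_\iota\left(Y(\zeta_\iota)+\omega_\iota\right)\cdot\nabla\varphi(\zeta_\iota),\qquad p=\sum_\iota p_\iota,$$
then $p$ is neutral, $\langle p_\iota,Y\rangle=\phi_\iota$ for every $\iota$, and $\|F(p)-F[\theta]\|\leq1/(2C_0)$.
\end{lemma}
{\bf Proof.} We argue in two steps.\vspace{1mm}

\noindent{\it Step 1. The case $\phi=\omega=0$.} Apply Lemma \ref{runge} to $F[\theta]$ for $\theta$ in a basis of $\R^8$. We obtain a neutral combination $p^1[\theta]$, linear in $\theta$, with $\|F(p^1[\theta])-F[\theta]\|\leq1/(8C_0)$ for $|\theta|\leq1$. Let $S\subset\Sigma$ be a finite set containing all the points used, and also five points whose $p_\zeta$ have independent harmonic moments.

Apply the lemma again with $F=0$ and $p'=C\sum_{\zeta\in S}p_\zeta$, where $C$ exceeds the modulus of every coefficient of $p^1[\theta]$ for $|\theta|\leq1$. We obtain a neutral $p^0$ with $\|F(p^0)\|\leq1/(8C_0)$. Then
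$$p^0+p^1[\theta]=\sum_{\iota=1}^I\mu_\iota^0(\theta)\,p_{\zeta_\iota^0},$$
with distinct points $\zeta_\iota^0\in\Sigma$ and with coefficients that do not vanish for $|\theta|\leq1$.\vspace{1mm}

\noindent{\it Step 2. Perturbation.} We take as unknowns the numbers $B_\iota$, the position of each $\zeta_\iota$ on the normal line to $\Sigma$ at $\zeta_\iota^0$, and the coefficients $\mu_\iota$ of the five selected points. The other $\mu_\iota$ remain equal to $\mu_\iota^0(\theta)$. The equations $\langle p_\iota,Y\rangle=\phi_\iota$ and the neutrality of $p$ form a system of $2I+5$ equations in these $2I+5$ unknowns. For $\omega=0$,
$$\overline{\langle p_\iota,Y\rangle}=f(\zeta_\iota)\left(B_\iota-\mu_\iota|f(\zeta_\iota)|^2(1/f)'(\zeta_\iota)\right).$$
Consider an element of the kernel of the Jacobian at the solution of Step 1. Since $\mu_\iota^0\neq0$ and $(1/f)''(\zeta_\iota^0)\neq0$, the imaginary part of the bracket shows that $\dot\zeta_\iota=0$. The real part then shows that $\dot p=\sum\dot\mu_\iota p_{\zeta_\iota^0}$, and neutrality gives $\dot\mu=0$. So the Jacobian is invertible.

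The implicit function theorem applies uniformly on the compact set $|\theta|\leq1$. The bound $|F_z(p)|\leq C|z|^{-4}$ is uniform, so $F(p)$ is continuous for the norm $\|\cdot\|$. The last estimate follows by taking $\varepsilon_1$ small.$\hfill\Box$

\subsection{A closed chain through the loads}

We now prove Proposition \ref{chain}, in four steps. All the estimates below are uniform in the parameters and in the position along the chain.\vspace{2mm}

\noindent{\it Step 1. The configurations.} Choose a smooth simple closed curve $\mathcal C\subset\Omega$ through the points $\bar x_i$, with arclength parametrization $\mathsf c$. For a large odd integer $N$, let $\ell=|\mathcal C|/(2\pi N)$. For $k\in\mathbb Z/N\mathbb Z$ set
$$e_k=\mathsf c'(2\pi\ell k),\qquad S_k(X)=\mathsf c(2\pi\ell k)+\ell e_kX ,$$
the product being that of $\mathbb C$.

The $k$-th \emph{cell} has its own parameters $(\theta,\phi,\omega)$ as in Lemma \ref{cell}, and four more vectors $\omega_z$, $z\in Z_0$, with $|\omega_z|\leq\varepsilon_1$. We write $\theta_k$ for its parameter $\theta$ and $p^{(k)}$ for its distribution $p$. In the variable $X$, the cell is the source
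$$\tilde M_k=M^0+\beta M_k^1,\qquad M^0=\sum_{z\in Z_0}A_z\Delta\delta_z,\qquad M_k^1=p^{(k)}+\sum_\iota\Delta\delta_{\zeta_\iota}+A_*\Delta\delta_{ih},$$
where the bounded number $A_*$ is defined by $\langle M_k^1,|X|^2\rangle=0$. Both $M^0$ and $M_k^1$ annihilate \emph{all} polynomials of degree at most two. We place the cell in $\Omega$ by setting
$$\langle M_k,\varphi\rangle=\tfrac K\ell\langle\tilde M_k,\varphi\circ S_k\rangle .$$
Thus $M_k$ consists of four \emph{main} vortices and $I$ \emph{auxiliary} vortices, for which we take respectively
$$\begin{array}{lll}
x_j=S_k(z),&\quad\mu_j=0,&\quad v_j=Ke_k(Y(z)+\omega_z),\vspace{1mm}\\
x_j=S_k(\zeta_\iota),&\quad\mu_j=\beta\mu_\iota,&\quad v_j=Ke_k(Y(\zeta_\iota)+\omega_\iota).
\end{array}$$
The numbers $A_j$ and $B_j$ are the coefficients in $\tilde M_k$ multiplied by $K\ell$ and $K/\ell$. We write $\omega_j$ and $\phi_j$ for the parameters attached to the $j$-th vortex.

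Finally, for each $i$ we choose a cell at distance $O(\ell)$ from $\bar x_i$, and add $\bar B_i(a)$ to the coefficient $B_j$ of its vortex $S_k(ih)$. Let $m_k^L$ be the load added to the $k$-th cell, possibly zero, so that $m=\sum_k(M_k+m_k^L)$. The parameter $\mathfrak p$ consists of $a\in\mathbb B$ and of the parameters of all the cells. It ranges over a product of closed balls.

For $|d|<N/2$, the rigid motion $S_k^{-1}S_{k+d}$ sends $0$ to a point of modulus comparable to $|d|$. For fixed $d$, it tends to the translation by $2\pi d$ as $N\to\infty$. Property $i)$ follows.\vspace{2mm}

\noindent{\it Step 2. Forces on the vortices.} In the variable $X=S_k^{-1}(x)$, gradients are measured in units of $K$ and forces in units of $K^2/\ell$. The kernel $G_{(\ell)}$ becomes $\tilde G(X)=G_0(X)+\ell^{-2}G_1(\ell X)$. Let $E$ be either $G_0$ or $\ell^{-1/2}(\tilde G-G_0)$. By (\ref{G1}),
$$|\nabla^nE(X)|\leq C_n|X|^{5/2-n}\qquad\mbox{for }c\leq|X|\leq C/\ell .$$
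Let $M',M''$ be copies of $M^0$ or of some $M^1_i$, belonging to cells whose indices differ by $d$, with $1\leq d<N/2$. Taylor's formula and the vanishing moments give, near the second cell,
\begin{equation}\label{decay}
|\nabla^nE*M'|\leq C_nd^{-1/2-n},\qquad|\langle M'',\xi\cdot\nabla E*M'\rangle|\leq Cd^{-7/2}.
\end{equation}
The second bound holds for rigid fields with $|\nabla\xi|\leq C$ and $|\xi|\leq Cd$ on that cell. The first bound is summable in $d$ for $n\geq1$. We may therefore replace $\tilde G$ by $G_0$ with an error $O(\ell^{1/2})=o(\beta)$, and pass to the straight row by dominated convergence at each order in $\beta$.

We next estimate the effect of the wall and of the loads. Since $|\langle M_k,\varphi\rangle|\leq CK\ell^2\|\varphi\|_{C^3}$, the difference $m-\bar m_a$ tends to zero in the dual of $C^3$. Hence
\begin{equation}\label{wall}
\mathcal Rm-\mathcal R\bar m_a\to0\ \mbox{ in }C^\infty(\bar\Omega),\qquad\mathcal W(m)-\mathcal W(\bar m_a)\to0 .
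\end{equation}
On $O_j$, the derivatives of order $n\geq1$ of $\mathcal Rm$, and of the fields of the loads not located at $x_j$, are $O(\ell^{1-n})$. In our units they contribute $O(1/K)=o(\beta)$ to $V_j$ and $F_j$. A load located at $x_j$ adds to $\psi_j$ a multiple of $(G-G_{(\ell)})(\cdot-x_j)$, which affects neither $V_j$ nor $F_j$. It also adds to $F_j$ the negligible term $\bar B_iV_j=O(K)$.

Set $\varkappa=\ell/(\beta K^2)$. We obtain, for the vortices of the $k$-th cell,
\begin{equation}\label{est1}
K^{-1}e_k^{-1}(v_j-V_j)=\omega_j+o(1).
\end{equation}
For an auxiliary vortex, since $Y$ is harmonic,
\begin{equation}\label{est2}
\varkappa e_k^{-1}F_j=\langle p_\iota+\Delta\delta_{\zeta_\iota},Y\rangle+o(1)=\phi_j+o(1).
\end{equation}
For the kernel $G_0$, sources of the form $\Delta\delta$ exert no force or torque on one another, wherever they are placed. So the force on the main vortex $x_j=S_k(z)$ has no term of order zero in $\beta$, and
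\begin{equation}\label{est3}
\varkappa e_k^{-1}F_j=\sum_{d\in\mathbb Z}F_{z+2\pi d}\big(p^{(k-d)}\big)+o(1).
\end{equation}
The same estimates give $|\nabla\psi_j|\leq CK$ on $O_j$. Note also that $G*M_k=G_{(\ell)}*M_k$. Outside the discs $O_j$ we therefore have
$$\sum_k|\nabla G*M_k(x)|\leq CK\sum_k\left(1+\tfrac{|x-S_k(0)|}{\ell}\right)^{-3/2}\leq CK\left(1+\tfrac{\operatorname{dist}(x,\mathcal C)}\ell\right)^{-1/2}.$$
The square of the last function has integral $O(K^2\ell|\log\ell|)=o(1)$. Together with (\ref{wall}) and the continuity of $\nabla G$, this proves $ii)$.\vspace{2mm}

\noindent{\it Step 3. Resultants on the cells.} Errors of size $o(1)$ in (\ref{est3}) could accumulate over the $N$ cells. To prevent this, we use the exact identity (\ref{action}). Define $W_k\in\mathcal K^*$ by
$$W_k(\xi)=\sum_{i\leq k<i',\ i'-i<N/2}\langle M_{i'},\xi\cdot\nabla G*M_i\rangle,$$
where the cells are indexed periodically by the integers. By (\ref{action}),
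$$(W_{k-1}-W_k)(\xi)=\sum_{i\in\mathbb Z/N\mathbb Z,\ i\neq k}\langle M_k,\xi\cdot\nabla G*M_i\rangle .$$
Now $\psi_j=\sum_{j'\neq j}G*m_{j'}+\mathcal Rm+(G-G_{(\ell)})*m_j$. When we sum $\langle m_j,\xi\cdot\nabla\psi_j\rangle$ over a cell, the last term and the pairs inside the cell disappear, again by (\ref{action}). Thus
\begin{equation}\label{balance}
\sum_{j\in\mathrm{cell}\ k}\langle m_j,\xi\cdot\nabla\psi_j\rangle=(W_{k-1}-W_k+E_k)(\xi),
\end{equation}
where
$$E_k(\xi)=\Big\langle M_k+m_k^L,\ \xi\cdot\nabla\Big(\mathcal Rm+\sum_{i\neq k}G*m_i^L\Big)\Big\rangle+\sum_{i\neq k}\langle m_k^L,\xi\cdot\nabla G*M_i\rangle .$$
The absolute values of the terms containing $\mathcal R$, or two loads, have a bounded sum. By (\ref{action}) and (\ref{decay}), a term containing a load and a cell $d$ steps away is $O(Kd^{-3/2})$. Therefore
\begin{equation}\label{ext}
\sum_{k=1}^N|E_k|\leq CK,\qquad\sum_{k=1}^NE_k=\mathcal W(m).
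\end{equation}
For $\xi\in\mathcal K$ define $\xi^k\in\mathcal K$ by $\xi^k(S_kX)=e_k\xi(X)$, so that $|\xi^k|\leq C|\xi|/\ell$. For $W\in\mathcal K^*$ put $[W]_k(\xi)=W(\xi^k)$. The sum defining $W_k$ contains $d$ pairs with $i'-i=d$, so the second bound in (\ref{decay}) allows us to argue as in Step 2. The term of order zero in $\beta$ vanishes. The term of order one is the action of $p^{(i)}$ on the main vortices of the cell $i'$, minus that of $p^{(i')}$ on the main vortices of the cell $i$. Its limit is $\mathcal J''$. Combining this with (\ref{est3}), we get
$$\varkappa\left(\Pi(e_k^{-1}F_j)_{j\ \mathrm{main}},\ [W_k]_k\right)=\mathcal J\big((F(p^{(k+d)}))_{d\in\mathbb Z}\big)+o(1).$$
By (\ref{J}) and Lemma \ref{cell}, it follows that
\begin{equation}\label{est4}
\left|\theta_k-\varkappa\left(\Pi(e_k^{-1}F_j)_{j\ \mathrm{main}},\ [W_k]_k\right)\right|\leq\tfrac12+o(1).
\end{equation}

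\noindent{\it Step 4. The map $\mathcal T$.} For $r\in\mathcal E$ set
$$E_k^r(\xi)=E_k(\xi)-\sum_{j\in\mathrm{cell}\ k}\left(\xi(x_j)\cdot r_j-(P_j\cdot\nabla\xi)\cdot r_j'\right).$$
Then $\sum_k|E_k^r-E_k|\leq CK\ell=o(1)$. For $1\leq k\leq N$ and $j$ in the $k$-th cell, define the components of $\mathcal T$ by
\begin{align*}
\omega_j&\longmapsto\omega_j-K^{-1}e_k^{-1}(v_j-V_j-r_j'),\\
\phi_j&\longmapsto\phi_j-\varkappa e_k^{-1}(F_j-r_j)\qquad(j\mbox{ auxiliary}),\\
\theta_k&\longmapsto\theta_k-\varkappa\Big(\Pi\big(e_k^{-1}(F_j-r_j)\big)_{j\ \mathrm{main}},\ \Big[W_k-\sum_{i=1}^kE_i^r\Big]_k\Big),\\
a&\longmapsto a-c_*^{-1}\sum_{i=1}^NE_i^r .
\end{align*}
The first two are $o(1)$ by (\ref{est1}) and (\ref{est2}). The third has norm at most $\frac12+o(1)$ by (\ref{est4}) and (\ref{ext}), because $\varkappa K/\ell=1/(\beta K)\to0$. So has the fourth, by (\ref{ext}), (\ref{wall}) and Lemma \ref{loads}. Hence $\mathcal T$ takes its values in $\mathcal P$ for large $N$.

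At a fixed point, $v_j-V_j=r_j'$ for all $j$, and $F_j=r_j$ for the auxiliary vortices. Moreover $W_k=\sum_{i=1}^kE_i^r$ and $W_0=W_N=0$, so $W_{k-1}-W_k+E_k^r=0$ for every $k$. By (\ref{torque}) and (\ref{balance}), the four vectors $F_j-r_j$ at the main vortices of a cell form a balanced family. Their projection by $\Pi$ is zero, so they vanish. This proves $iii)$.$\hfill\Box$

\section{Smooth vortex cores}

At a scale much smaller than $\ell$, a vortex will be a solution of $\Delta^2\Psi=g(\Psi)$ close to a radial one. The next lemma gives the radial solution and describes the linearized equation. It is proved in the appendix.

\begin{lemma}\label{profile}
There exist $T_0>0$, a closed disc $\mathbb D=\{|X|\leq R\}$ and smooth families $Q_T\in C_c^\infty(\operatorname{int}\mathbb D)$, $g_T\in C_c^\infty(\R)$, $s(T)\in\R$, defined for $T$ near $T_0$, with the following properties.\vspace{1mm}

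\noindent$i)$ The function $\Psi_T=G_0*Q_T$ is radial and strictly increasing in $|X|$, and $Q_T=g_T(\Psi_T)$. The support of $g_T$ lies in the interval $(\Psi_T(0),\Psi_T(R))$. Also, $\int Q_T\varphi=\Delta\varphi(0)$ for every polynomial $\varphi$ of degree at most two.\vspace{1mm}

\noindent$ii)$ Let $Q\in C(\mathbb D)$, extended by zero, and let $b\in\R^2$. Assume that $Q-g_T'(\Psi_T)(G_0*Q+b\cdot X)$ is radial. Then $\int XQ=s(T)b$. If $b=0$, then $Q$ is the sum of a radial function and of $e\cdot\nabla Q_T$ for some $e\in\R^2$.\vspace{1mm}

\noindent$iii)$ $s(T_0)=0$ and $s'(T_0)\neq0$.
\end{lemma}

We now place this vortex in a weak external field $\Phi$. The only obstruction to solving the resulting equation is the total force.

\begin{proposition}\label{core}
There exist $\varepsilon_0,C>0$ and a continuous bounded map $(s,\eta,\Phi)\mapsto Q\in C(\mathbb D)$, defined for $|s|+|\eta|+\|\Phi\|_{C^1(\mathbb D)}\leq\varepsilon_0$, such that $Q$ vanishes near $\partial\mathbb D$ and the following holds.\vspace{1mm}

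\noindent$i)$ With $b=\nabla\Phi(0)$ and $\tilde\Phi=\Phi-b\cdot X$, we have $\int Q=\eta$ and
$$\Big|\int XQ-sb\Big|\leq C\big(|\eta|+|b|^2+\|\tilde\Phi\|_{C^1}\big),\qquad\Big|\int X\otimes X\,Q-2\,\mathrm{Id}\Big|\leq C\big(|\eta|+\|\Phi\|_{C^1}\big).$$
$ii)$ If $\int Q\nabla\Phi=0$, then $Q=g(G_0*Q+\Phi)$ in $\mathbb D$ for some $g\in C_c^\infty(\R)$.
\end{proposition}
{\bf Proof.} We argue in two steps.\vspace{1mm}

\noindent{\it Step 1. Construction.} Write $\Psi=\Psi_{T_0}$ and $\Upsilon=g_{T_0}'(\Psi)$. Fix a nonzero radial function $\chi\in C_c^\infty(\operatorname{int}\mathbb D)$ with $\chi\geq0$. We solve
\begin{equation}\label{LS}
Q=(g_T+\hat g)(G_0*Q+\Phi)+\chi\,e\cdot\nabla\Psi,\qquad\int Q=\eta,
\end{equation}
for $Q\in C(\mathbb D)$, $e\in\R^2$ and $\hat g\in C_c^\infty((\Psi(0),\Psi(R)))$. At $T=T_0$, $\Phi=0$ and $(Q,e,\hat g)=(Q_{T_0},0,0)$, the linearized operator is
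$$(Q,e,\hat g)\longmapsto\Big(Q-\Upsilon\,G_0*Q-\hat g(\Psi)-\chi\,e\cdot\nabla\Psi,\ \int Q\Big)\in C(\mathbb D)\times\R .$$
Its restriction to $e=0$, $\hat g=0$ is a Fredholm operator. So its range is closed and has finite codimension.

Let $(\varpi,c)$, with $\varpi$ a measure, annihilate the range. Varying $Q$ gives $\varpi=G_0*(\Upsilon\varpi)-c$, so $\varpi$ is a continuous function. Varying $\hat g$ shows that its angular means vanish, and hence $c=0$. Lemma \ref{profile} $ii)$, applied to $\Upsilon\varpi$, gives $\Upsilon\varpi=e'\cdot\nabla Q_{T_0}$, and therefore $\varpi=e'\cdot\nabla\Psi$. Varying $e$ gives $e'=0$. The operator is thus onto.

It remains onto when $\hat g$ is restricted to a suitable finite-dimensional space, and its kernel is then finite-dimensional. We require $(Q-Q_T,e,\hat g)$ to lie in a closed complement of this kernel. The implicit function theorem gives a solution of (\ref{LS}) that is smooth in $(T,\eta,\Phi)$ near $(T_0,0,0)$. By uniqueness, it equals $(Q_T,0,0)$ when $\eta=0$ and $\Phi=0$. Near $\partial\mathbb D$, the values of $G_0*Q+\Phi$ lie above the support of $g_T+\hat g$, so $Q$ vanishes there. By Lemma \ref{profile} $iii)$, we may use $s=s(T)$ as a parameter instead of $T$.\vspace{1mm}

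\noindent{\it Step 2. Properties.} The derivative of the solution at $(T,0,0)$ in the direction $\Phi=b\cdot X$ satisfies
$$\dot Q=g_T'(\Psi_T)(G_0*\dot Q+b\cdot X)+\dot g(\Psi_T)+\chi\,\dot e\cdot\nabla\Psi .$$
Multiply by $\nabla\Psi_T$ and integrate. Since $g_T'(\Psi_T)\nabla\Psi_T=\nabla Q_T$, $G_0*\nabla Q_T=\nabla\Psi_T$ and $\int Q_T=0$, we are left with $\int\chi(\dot e\cdot\nabla\Psi)\nabla\Psi_T=0$. For $T$ near $T_0$ this gives $\dot e=0$. Lemma \ref{profile} $ii)$ then yields $\int X\dot Q=sb$, and $i)$ follows from Taylor's formula.

To prove $ii)$, multiply (\ref{LS}) by $\nabla\hat\Psi$, where $\hat\Psi=G_0*Q+\Phi$, and integrate over $\mathbb D$. By (\ref{action}), the left side gives $\int Q\nabla\Phi$. The field $(g_T+\hat g)(\hat\Psi)\nabla\hat\Psi$ is the gradient of a function that is constant near $\partial\mathbb D$, so its integral vanishes. Hence
$$\int Q\nabla\Phi=\int\chi\,(e\cdot\nabla\Psi)\nabla\hat\Psi .$$
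Since $\hat\Psi$ is $C^1$-close to $\Psi$, this vanishes only if $e=0$.$\hfill\Box$

\section{Proof of the main results}

{\bf Proof of Theorem \ref{main1}.}\vspace{2mm}

\noindent By density, we may assume that $y_*=\nabla^\perp\psi_*$ with $\psi_*\in C_c^\infty(\Omega)$. We apply Lemma \ref{loads} with $\varepsilon/2$ in place of $\varepsilon$, and then Proposition \ref{chain}. The cores will have size $\rho=\ell^{n_0}$, where the integer $n_0$ is fixed below. The notation $O_*(\rho^t)$ stands for a quantity bounded by $\ell^{-C}\rho^t$ for small $\ell$, with an exponent $C$ that does not depend on $n_0$. This absorbs powers of $|\log\rho|$. The proof has three steps.\vspace{2mm}

\noindent{\it Step 1. Insertion of the cores.} Let $\mathfrak p\in\mathcal P$ and, for every $j$, let $\tilde\Phi_j$ belong to the closed convex set
$$\mathcal F=\left\{\tilde\Phi\in C^1(\mathbb D)\mid\tilde\Phi(0)=0,\ \nabla\tilde\Phi(0)=0,\ \|\tilde\Phi\|_{C^1}\leq\rho^{3/2}\right\}.$$
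Put $\Lambda=\frac1{4\pi}\log(\ell/\rho)$, and note that $\Lambda\mu_j\to0$ as $\ell\to0$. Let $Q_j$ be given by Proposition \ref{core} for the data
$$s_j=\frac{\mu_j}{1+\Lambda\mu_j},\qquad\eta_j=\frac{\rho^2B_j}{A_j},\qquad\Phi_j=b_j\cdot X+\tilde\Phi_j,\qquad b_j=\frac\rho{A_j}(1+\Lambda\mu_j)v_j .$$
These data are admissible for $n_0$ large and $\ell$ small. Define
$$q_j(x)=A_j\rho^{-4}Q_j\Big(\frac{x-x_j}\rho\Big),\qquad\psi^\rho=\mathcal G\sum_jq_j,\qquad\psi_j^\rho=\psi^\rho-G_{(\ell)}*q_j .$$
Proposition \ref{core} $i)$ gives
$$\int q_j=B_j,\quad\int(x-x_j)q_j=P_j+O_*(\rho^{1/2}),\quad\int(x-x_j)\otimes(x-x_j)q_j=2A_j\mathrm{Id}+O_*(\rho),$$
and $\int|x-x_j|^3|q_j|=O_*(\rho)$. By Taylor's formula,
\begin{equation}\label{moments}
|\langle q_j-m_j,\varphi\rangle|\leq O_*(\rho^{1/2})\,\|\varphi\|_{C^3(x_j+\rho\mathbb D)} .
\end{equation}
The number of points, their mutual distances and their strengths are controlled by powers of $\ell$. Therefore $\|\psi_j\|_{C^4(O_j)}=O_*(1)$ and
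\begin{equation}\label{outer}
\|\psi_j^\rho-\psi_j\|_{C^4(O_j)}+\|\nabla(\psi^\rho-\psi)\|_{L^\infty(\Omega\setminus\bigcup_iO_i)}=O_*(\rho^{1/2}).
\end{equation}
The external field actually seen by the $j$-th core is
\begin{align}\label{seen}
\Phi_j^*(X)&=A_j^{-1}\psi^\rho(x_j+\rho X)-G_0*Q_j(X)\nonumber\\
&=-\tfrac\Lambda2\,|\cdot|^2*Q_j(X)+\rho^{-2}G_1(\rho\,\cdot)*Q_j(X)+A_j^{-1}\psi_j^\rho(x_j+\rho X).
\end{align}
The first term has gradient $\Lambda\int XQ_j$ at the origin and Hessian $-\Lambda\eta_j\mathrm{Id}$. By (\ref{G1}), the second is $O_*(\rho^2)$ in $C^2(\mathbb D)$. It follows that
\begin{equation}\label{seen2}
\|\nabla^2\Phi_j^*\|_{C(\mathbb D)}=O_*(\rho^2),\qquad A_j\rho^{-1}\nabla\Phi_j^*(0)=\Lambda P_j+V_j+O_*(\rho^{1/2}).
\end{equation}

\noindent{\it Step 2. A fixed point.} Define
$$r_j=F_j-\int q_j\nabla\psi_j^\rho,\qquad r_j'=v_j-V_j-A_j\rho^{-1}\big(b_j-\nabla\Phi_j^*(0)\big).$$
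By (\ref{moments}), (\ref{outer}) and (\ref{seen2}), both are $O_*(\rho^{1/2})$. We now fix $n_0$ so large that, for small $\ell$, we have $r\in\mathcal E$ and
$$\tilde\Phi_j^*:=\Phi_j^*-\Phi_j^*(0)-\nabla\Phi_j^*(0)\cdot X\in\mathcal F .$$
The map
$$\big(\mathfrak p,(\tilde\Phi_j)_j\big)\longmapsto\big(\mathcal T(\mathfrak p,r),(\tilde\Phi_j^*)_j\big)$$
sends $\mathcal P\times\prod_j\mathcal F$ continuously into itself. Its range is relatively compact by (\ref{seen2}). By Schauder's theorem it has a fixed point.

At this point, Proposition \ref{chain} $iii)$ gives $\int q_j\nabla\psi_j^\rho=0$ and $b_j=\nabla\Phi_j^*(0)$. In particular $\Phi_j-\Phi_j^*$ is constant. By (\ref{action}), the first two terms in the last line of (\ref{seen}) exert no force on $Q_j$, so
$$\int Q_j\nabla\Phi_j=\rho^3A_j^{-2}\int q_j\nabla\psi_j^\rho=0 .$$
Proposition \ref{core} $ii)$ now shows that, in each disc $x_j+\rho\mathbb D$, the function $L\psi^\rho=q_j$ is a smooth function of $\psi^\rho$. It vanishes near the boundary of these discs and outside them. Elliptic regularity gives $\psi^\rho\in C^\infty(\bar\Omega)$, and (\ref{stream}) holds in $\Omega$. Hence $y=\nabla^\perp\psi^\rho$ is a smooth solution of (\ref{euler}). It satisfies the boundary condition by the definition of $\mathcal G$.\vspace{2mm}

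\noindent{\it Step 3. The $L^2$ estimate.} By (\ref{outer}) and Proposition \ref{chain} $ii)$, $\nabla(\psi^\rho-\mathcal G\bar m_a)$ tends to zero in the norm of $L^2(\Omega\setminus\bigcup_jO_j)$, and $|\nabla\psi_j^\rho|\leq CK$ in $O_j$. We claim that
\begin{equation}\label{inner}
|\nabla G_{(\ell)}*q_j(x)|\leq C\Big(\frac{K\ell}{\rho+|x-x_j|}+K|\log\rho|\Big)\qquad\mbox{in }O_j .
\end{equation}
For $|x-x_j|\leq2R\rho$, the rescaling in (\ref{seen}) bounds the left side by $C|A_j|/\rho$, because $\Lambda(|\eta_j|+|\int XQ_j|)\to0$. In the rest of $O_j$ we have
$$|\nabla G_{(\ell)}(x-x_j)|\leq C\ell,\qquad|\nabla^2G_{(\ell)}(x-x_j)|\leq C|\log\rho|,\qquad|\nabla^3G_{(\ell)}(x-x')|\leq\frac C{|x-x_j|}$$
for $x'\in\operatorname{supp}q_j$. We expand the kernel to first order in $x'-x_j$ and use the bounds
$$|B_j|\leq CK/\ell,\qquad\Big|\int(x'-x_j)q_j\Big|\leq CK,\qquad\int|x'-x_j|^2|q_j|\leq CK\ell .$$
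This proves (\ref{inner}). There are $O(1/\ell)$ discs, and $\nabla\mathcal G\bar m_a$ is bounded. Consequently
$$\sum_j\int_{O_j}|\nabla(\psi^\rho-\mathcal G\bar m_a)|^2\leq CK^2\ell\,|\log\rho|^2\longrightarrow0 .$$
Since $\|\nabla(\mathcal G\bar m_a-\psi_*)\|_2\leq\varepsilon/2$ for all $a$, we conclude that $\|y-y_*\|_2<\varepsilon$ for small $\ell$.$\hfill\Box$\vspace{2mm}

\noindent{\bf Proof of Theorem \ref{main2}.}\vspace{2mm}

\noindent Let $y$ be given by Theorem \ref{main1} with $y_*=\mathbb Py_d$. It solves (\ref{state}) with $u=-\nu\Delta y$, and this control is admissible for small $\nu$ by (\ref{absorb}). By (\ref{split}),
$$J_*\leq\inf(P_{\alpha,\nu})\leq J_*+\tfrac12\varepsilon^2+\tfrac\lambda2\nu^2\|\Delta y\|_2^2 .$$
Let $\nu\to0$ and then $\varepsilon\to0$. The assertion on optimal pairs follows from (\ref{split}).$\hfill\Box$\vspace{2mm}

\noindent{\bf Proof of Proposition \ref{main3} and Corollary \ref{main4}.}\vspace{2mm}

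\noindent Choose admissible pairs $(u_k,y_k)$ with $J(u_k,y_k)\to J_*$. By (\ref{split}), $u_k\to0$ and $y_k\to\mathbb Py_d$ in $L^2(\Omega)$. The energy identity $2\nu_k\|Dy_k\|_2^2=(u_k,y_k)$ and Korn's inequality give
$$\alpha_k\|y_k\|_{H^1}^2\leq C\left(\|u_k\|_2\|y_k\|_2+\nu_k\|y_k\|_2^2\right)\longrightarrow0 .$$
Testing (\ref{state}) with a divergence-free $\phi\in C_c^\infty(\Omega)$, we obtain
$$-\nu_k(y_k,\Delta\phi)-(y_k\cdot\nabla\phi,y_k)-\alpha_k(\phi\cdot\nabla y_k-y_k\cdot\nabla\phi,\Delta y_k)=(u_k,\phi),$$
where the third term is absent if $\alpha_k=0$. We integrate that term by parts and use $\int_\Omega\phi\cdot\nabla|\nabla y_k|^2=0$. It is then bounded by $C_\phi\alpha_k\|y_k\|_{H^1}^2$. Passing to the limit proves the proposition.

The equality in the corollary is Theorem \ref{main2}. If the inequality failed, we could choose $\nu_k\to0$ and $0<\alpha_k\leq\nu_k$ with $\inf(P_{\alpha_k,\nu_k})\to J_*$. This contradicts the proposition.$\hfill\Box$

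\appendix
\section{Appendix}

{\bf Proof of Lemma \ref{profile}.} We use polar coordinates $(r,\vartheta)$ and set $t=\log r$. The proof has three steps.\vspace{2mm}

\noindent{\it Step 1. The profile.} Let $\gamma=\gamma_T(t)$ be a smooth function that vanishes for $t\leq0$, increases to $\sqrt5$, keeps this value on an interval of length $T$, decreases to $2$, and equals $2$ thereafter. The shapes of the two transitions do not depend on $T$. Put
$$U(t)=\exp\Big(-\int_0^t\gamma\Big),\qquad W=\frac{U''''-4U''}U .$$
Then $W$ is the sum of $\gamma^2(\gamma^2-4)\leq5$ and of terms containing derivatives of $\gamma$. We take the transitions so slow that $W\leq8$.

Define a radial function by $\Psi_T'(r)=c_T\,rU(\log r)$, where $c_T>0$ is chosen so that $\Psi_T'=1/(2\pi r)$ for large $r$. It is quadratic for $r\leq1$, and $\Delta\Psi_T$ has compact support and integral $1$. So $Q_T=\Delta^2\Psi_T$ is supported in an annulus and has the moments stated in $i)$. We fix the additive constant so that $\Psi_T=G_0*Q_T$. Since $\Psi_T'>0$ for $r>0$, the relation $Q_T=g_T(\Psi_T)$ defines $g_T$, which we extend by zero. Once $T_0$ is chosen, $i)$ holds for $R$ large.

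A function $r\varphi(\log r)e^{ik\vartheta}$ is annihilated by $\Delta^2-g_T'(\Psi_T)$ for $r>0$ if and only if
\begin{equation}\label{mode}
\varphi''''-2(k^2+1)\varphi''+(k^2-1)^2\varphi=r^4g_T'(\Psi_T)\,\varphi .
\end{equation}
The derivative $\partial_1\Psi_T=c_TrU\cos\vartheta$ is a solution with $k=1$. Hence $r^4g_T'(\Psi_T)=W$.

Let $Q$ and $b$ be as in $ii)$. For $k\geq1$, write the coefficient of $\cos k\vartheta$ in $G_0*Q+b\cdot X$ as $r\varphi(\log r)$. The coefficients of $\sin k\vartheta$ are treated in the same way. The function $\varphi$ solves (\ref{mode}). The corresponding mode is biharmonic in the unit disc, so for $t\leq0$, $\varphi$ is a combination of $e^{(k-1)t}$ and $e^{(k+1)t}$. At infinity, with $P=\int XQ$,
\begin{equation}\label{far}
G_0*Q=\Big(\int Q\Big)G_0-\frac{2\log r+1}{8\pi}\,P\cdot X+\tfrac12\Big(\int X\otimes X\,Q\Big):\nabla^2G_0+O(r^{-1}).
\end{equation}
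The third term is the sum of a radial function and of a bounded mode of order two.\vspace{2mm}

\noindent{\it Step 2. The modes $k\geq2$.} By (\ref{far}), $r\varphi$ is bounded at infinity. Since $W=0$ for large $t$, $\varphi$ is there a combination of $e^{(1-k)t}$ and $e^{-(1+k)t}$. As in the proof of Rellich's inequality, we multiply (\ref{mode}) by $\varphi$ and integrate:
$$\int_\R\left(\varphi''^2+2(k^2+1)\varphi'^2+\big((k^2-1)^2-W\big)\varphi^2\right)dt=0 .$$
Since $(k^2-1)^2\geq9>W$, we get $\varphi=0$.\vspace{2mm}

\noindent{\it Step 3. The mode $k=1$.} Set $w=\varphi'+\gamma\varphi$. From $U'=-\gamma U$ we compute
$$U\left(w''+(\gamma^2-4-3\gamma')w\right)=U\varphi'''-U'\varphi''+U''\varphi'-U'''\varphi-4(U\varphi'-U'\varphi).$$
The derivative of the right side is $U(\varphi''''-4\varphi''-W\varphi)=0$. For $t\leq0$, $w$ is a multiple of $e^{2t}$ and the left side vanishes. Therefore $w=c\,w_T$ for some constant $c$, where
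$$w_T''+(\gamma^2-4-3\gamma')w_T=0,\qquad w_T=e^{2t}\ \mbox{ for }t\leq0 .$$
For large $t$ we have $w_T=k_0(T)+k_1(T)t$, with $(k_0,k_1)\neq(0,0)$.

On the interval where $\gamma=\sqrt5$, the equation is $w_T''+w_T=0$. The vector $(w_T,w_T')$ enters this interval with a nonzero value independent of $T$, and is rotated there by the angle $T$. The slope $k_1$ is a fixed nonzero linear function of the exit value. Hence $k_1(T)=c'\cos(T-T_1)$ with $c'\neq0$. We choose a positive zero $T_0$ of $k_1$. It is simple and $k_0(T_0)\neq0$. So
$$s(T)=\frac{4\pi k_1(T)}{k_1(T)-k_0(T)}$$
is smooth near $T_0$ and satisfies $iii)$.

By (\ref{far}), for large $t$ the function $\varphi$ equals $b_1-P_1(2t+1)/(8\pi)$ plus a multiple of $e^{-2t}$. Thus $w=2b_1-P_1(t+1)/(2\pi)$, that is,
$$c\,k_1=-\frac{P_1}{2\pi},\qquad c\,(k_0-k_1)=2b_1 .$$
This gives $P_1=s(T)b_1$, and in the same way $P_2=s(T)b_2$. If $b=0$, then $c=0$, so $w=0$ and $\varphi$ is a multiple of $U$. Together with Step 2, this shows that the nonradial part of $G_0*Q$ is $e\cdot\nabla\Psi_T$ for some $e\in\R^2$. The nonradial part of $Q$ is then $g_T'(\Psi_T)\,e\cdot\nabla\Psi_T=e\cdot\nabla Q_T$, which proves $ii)$.$\hfill\Box$

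\end{document}
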